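# Strategyproof location of lines in normed planes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the location of a straight line when each of $M\ge 3$ existing facilities reports its own position in the plane and wants the line to pass close by. Distances come from an arbitrary norm. A rule for choosing the line is strategyproof if no facility can reduce its expected distance by a false report.

We show that no deterministic strategyproof rule approximates the median or the center objective within any finite factor. For randomized rules and equal weights we determine the best factors exactly. They are $M/2$ for the median and $2$ for the center, whatever the norm. One rule attains both: find a narrowest strip containing the facilities and choose one of its boundary lines by a fair coin.

## 1 Introduction

Line location models the routing of a railway, road or pipeline past given sites. Schöbel [Sch96] described optimal lines for all norms, assuming that the planner knows the sites. Often, however, the users themselves say where they wish to be served. A user who pretends to be far away then gains leverage over the direction of the line. We ask how good a line can be if the rule for choosing it must make honesty each user's best policy.

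Let $\|\cdot\|$ be a norm on $\mathbb R^2$ and let $d(P,l)=\min_{Q\in l}\|P-Q\|$. The existing facilities $Ex_1,\dots,Ex_M$ may coincide. They have publicly known weights $w_m>0$ with sum $W$ and minimum $w$. We consider two objectives.

Median problem:
$$f(l)=\sum_{m=1}^M w_m\,d(Ex_m,l)$$

Center problem, always with equal weights:
$$g(l)=\max_{m=1,\dots,M} d(Ex_m,l)$$

Their minima over all lines are denoted by $f^*$ and $g^*$.

**Definition 1** *A* mechanism *assigns to every list of $M$ reported points a probability distribution on the set of lines. It is* deterministic *if each of these distributions is concentrated on one line. For a given list of reports we write*
$$\varphi(P)=\mathbb E\,d(P,l).$$
*The mechanism is* strategyproof *if, whatever the other reports are, facility $m$ minimizes $\varphi(Ex_m)$ by reporting $Ex_m$. It has* ratio $C$ *for $f$ if $\mathbb E f(l)\le Cf^*$ for all positions of the facilities, reported truthfully. The ratio for $g$ is defined in the same way.*

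Since $wg\le f\le Wg$, a mechanism has a finite ratio for $f$ if and only if it has one for $g$.

Section 2 states the results and compares them with earlier work. Section 3 contains the proofs, and Section 4 discusses computation and extensions.

## 2 Results for some related problems

We shall prove the following statements for every norm and every $M\ge3$.

**Det:** No deterministic strategyproof mechanism has a finite ratio for $f$ or for $g$.

**Med:** If at least two facilities have the smallest weight $w$, the best ratio of a strategyproof mechanism for $f$ is $W/(2w)$. For equal weights it is $M/2$.

**Cen:** The best ratio of a strategyproof mechanism for $g$ is $2$.

We know of no earlier bounds for locating a line when both coordinates of the facilities are private. The closest results are the following.

### 2.1 Locating points

For one new point on the real line, the median is strategyproof and minimizes the sum of distances [Mou80]. For the maximum distance, Procaccia and Tennenholtz [PT13] showed that the best deterministic ratio is $2$ and the best randomized ratio is $3/2$. Recent results for a point in Euclidean space are in [Bar26] and [BT26].

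For three or more new points on the real line, Fotakis and Tzamos [FT14] ruled out a finite ratio for anonymous deterministic strategyproof mechanisms. Their randomized Equal Cost mechanism [FT16] covers the users by short intervals and gives all users the same expected cost. It has ratio at most $2$ for the maximum and at most $M$ for the sum. Our Theorem 1 carries their idea over from intervals to strips. The main work of this paper lies in the matching lower bounds and in Det.

### 2.2 Vertical distances

Strategyproof regression [PP04, DFP10, CPPS18] fits a line using vertical distances. There the first coordinates are public, and only the second can be misreported. Dekel, Fischer and Procaccia [DFP10] showed that, with one point per user and suitable tie-breaking, minimizing the sum of distances is itself strategyproof. In that model the median problem therefore has a deterministic mechanism of ratio $1$.

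### 2.3 Known facilities

For every norm, some median line passes through two facilities. For equal weights, some center line is parallel to a facet of their convex hull. These are the statements Med1 and Cen2 of [Sch96]. Their proof rests on the fact that all distances to a given line are attained in one direction $t$, and we use the same fact. Theorem 2 is a counterpart of Med1: the ratio in Med can be attained using only lines through two facilities.

## 3 Strategyproof mechanisms for arbitrary norms

Call a linear function $u$ *normalized* if $\max_{\|x\|\le1}u(x)=1$. Every line $l$ is the zero set of a function $a(x)=u(x)-b$ with $u$ normalized, and
$$d(x,l)=|a(x)|.$$
This function $a$ is unique up to sign. In particular $\varphi$ is convex, and it is 1-Lipschitz whenever it is finite.

A *frame* for a line $L$ is a pair of vectors $e,t$ of norm 1 such that $e$ is parallel to $L$ and $d(t,\mathbb Re)=1$. To obtain $t$, take a point of the unit circle at which a normalized function vanishing on $e$ equals 1. We may replace $t$ by $-t$.

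**Lemma 1** *Let $e,t$ be a frame. If $x=\xi e+\eta t$, then $|\eta|\le\|x\|$ and $|\xi|\le2\|x\|$. Every normalized $u$ satisfies*
$$1-2|u(e)|\le|u(t)|\le1 .$$

*Proof:* We have $|\eta|=d(x,\mathbb Re)\le\|x\|$, and so $|\xi|=\|x-\eta t\|\le2\|x\|$. Choosing $x$ with $\|x\|=u(x)=1$ gives $1\le2|u(e)|+|u(t)|$. Finally, $|u(t)|\le\|t\|=1$. q.e.d.

We begin with the upper bounds.

**Lemma 2** *A mechanism that always gives $\varphi(Ex_m)\le g^*$ for all $m$ has ratio $W/(2w)$ for $f$.*

*Proof:* Clearly $\mathbb Ef(l)\le Wg^*$. Let $a$ be the function of any line. The largest and smallest of the values $a(Ex_m)$ differ by at least $2g^*$, since otherwise a parallel line would have $g<g^*$. Hence $\sum_m|a(Ex_m)|\ge2g^*$, and $f^*\ge2wg^*$. q.e.d.

**Definition 2** *The* strip mechanism *selects, by any fixed rule, an optimal center line $a=0$ for the reported points. It returns each of the lines $a=g^*$ and $a=-g^*$ with probability $1/2$.*

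**Theorem 1** *The strip mechanism is strategyproof. Moreover, no group of facilities has a joint false report by which all its members strictly gain. The mechanism has ratio $2$ for $g$ and ratio $W/(2w)$ for $f$.*

*Proof:* For every point $P$,
$$\varphi(P)=\tfrac12|a(P)-g^*|+\tfrac12|a(P)+g^*|=\max\{g^*,|a(P)|\}.\tag{1}$$
With true reports, each facility therefore has expected distance $g^*$ and actual distance at most $2g^*$. Together with Lemma 2 this gives both ratios.

Suppose that a nonempty group reports falsely and all its members gain. Let $l'$ be the selected center line for the new reports and $g'$ its value. By (1), $g'<g^*$, and every member has true distance less than $g^*$ from $l'$. The other facilities reported truthfully, so their distances from $l'$ are at most $g'$. Thus $g(l')<g^*$ for the true positions, which is impossible. q.e.d.

Our second mechanism uses only facets of the convex hull $H$ of the reports. If $H$ has interior points, describe its facets by inequalities $u_i(x)\le b_i$ with $u_i$ normalized. The radius of a largest ball in $H$ is
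$$\rho=\max\{s:\ u_i(c)+s\le b_i\text{ for all }i,\ c\in\mathbb R^2\}.$$
By linear programming duality there are numbers $p_i\ge0$ with
$$\sum_ip_i=1,\qquad\sum_ip_iu_i=0,\qquad\sum_ip_ib_i=\rho.\tag{2}$$
If the reports are collinear, use instead the two opposite inequalities of a line containing them. Then (2) holds with $p_1=p_2=1/2$ and $\rho=0$.

**Definition 3** *The* facet mechanism *returns the line $u_i(x)=b_i$ with probability $p_i$.*

**Theorem 2** *The facet mechanism is strategyproof and has ratio $W/(2w)$ for $f$. Its line passes through two distinct reported points unless all reports coincide.*

*Proof:* The last assertion holds by construction. For $P\in H$, (2) gives
$$\varphi(P)=\sum_ip_i(b_i-u_i(P))=\rho .$$
A ball of radius $\rho$ fits into the strip of Definition 2. Hence $\rho\le g^*$, and Lemma 2 applies.

If $\rho=0$, nobody can gain. Otherwise let $c$ be the center of a ball of radius $\rho$ in the true hull. Suppose that the facility at $P$ reports falsely, and let $u_i',b_i',p_i'$ be the resulting data. All true positions lie in the halfplane $u_i'(x)\le\max\{b_i',u_i'(P)\}$, and therefore so does the ball. Thus
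$$u_i'(c)+\rho\le u_i'(P)+|b_i'-u_i'(P)|.$$
Multiplying by $p_i'$ and summing gives $\rho\le\sum_ip_i'|b_i'-u_i'(P)|$. The right-hand side is the new expected distance of $P$. q.e.d.

We turn to the lower bounds. From now on $M\ge3$, and we fix a strategyproof mechanism with a finite ratio $C\ge1$ for $g$. We repeatedly use the following observation.

$(*)$ If all reports lie on one line, except for those at a single point at distance at most $h$ from it, then $g^*\le h/2$.

Divide the facilities into three nonempty *parties*. The members of a party will always report a common point. The next lemma is the partial group strategyproofness of [LSWZ10].

**Lemma 3** *A party reporting $P$ cannot decrease $\varphi(P)$ by changing its report.*

*Proof:* Change the reports of its members one at a time. Each step is a possible false report of a facility located at $P$. q.e.d.

**Lemma 4** *Let $e,t$ be a frame and let $K>0$. Put $P=0$, $Q=t$ and $O=Ke$. Every line $l$ satisfies*
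$$d(P,l)+d(Q,l)\ge1-\frac2K\bigl(d(P,l)+d(O,l)\bigr).\tag{3}$$
*If the parties report $P,Q,O$, then $\max\{\varphi(P),\varphi(Q)\}\ge\frac12-\frac CK$.*

*Proof:* The left-hand side of (3) is at least $|u(t)|$, and $K|u(e)|\le d(P,l)+d(O,l)$. So (3) follows from Lemma 1. By $(*)$, both $\varphi(P)$ and $\varphi(O)$ are at most $C/2$. Taking expectations in (3) gives the second claim. q.e.d.

**Theorem 3** *If two facilities have weight $w$, the ratio of the mechanism for $f$ is at least $W/(2w)$.*

*Proof:* Place these two facilities at $P$ and $Q$ and all others at $O$, as in Lemma 4. Name the first two points $X$ and $Z$ so that $\varphi(X)\ge\frac12-\frac CK$. Now let the facility at $X$ report the point $X'$ defined by
$$(W-2w)\,O+w\,X'=(W-w)\,X .$$
Let $\varphi'$ belong to the new reports. Strategyproofness gives $\varphi'(X)\ge\frac12-\frac CK$.

Regard the new reports as true positions. The line $OX$ contains all of them except $Z$, and $\|Z-X\|=1$. Hence $f^*\le w$ and $g^*\le1/2$. It follows that $\varphi'(O)\le C/2$ and $\varphi'(P)\le\varphi'(Z)+1\le C/2+1$. By (3),
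$$\varphi'(X)+\varphi'(Z)\ge1-\frac{2(C+1)}K .$$
Since $\varphi'$ is convex,
$$\begin{aligned}
\mathbb Ef(l)&=(W-2w)\varphi'(O)+w\varphi'(X')+w\varphi'(Z)\\
&\ge(W-w)\varphi'(X)+w\varphi'(Z)\\
&\ge(W-2w)\Bigl(\frac12-\frac CK\Bigr)+w\Bigl(1-\frac{2(C+1)}K\Bigr).
\end{aligned}$$
The last expression tends to $W/2$ as $K\to\infty$, while $f^*\le w$. q.e.d.

Lemma 4 says that one of two neighbouring parties must be badly served. A remote party, in contrast, could be served exactly by a slight rotation of the line. The next lemma shows that strategyproofness sometimes forbids this along an arbitrarily long stretch. It is the key to both Cen and Det.

**Lemma 5** *For every $K>2$ there are an ordering of the parties, a line $L=Y+\mathbb Re$ with $\|e\|=1$, a point $Z$ at distance $h>0$ from $L$, and a number $r\ge\|Z-Y\|$ with the following property. If the second party reports $Y$ and the third reports $Z$, then for every report of the first party*
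$$\varphi(Y+se)\ge\Bigl(\frac12-\frac1K\Bigr)h\qquad\text{for all }s\in[r,Kr].\tag{4}$$

*Proof:* A *scene* consists of an ordering of the parties and their non-collinear reports $(X,Y,Z)$, subject to
$$\|X-Y\|\ge\tfrac12\|Z-Y\| .$$
Its *height* $h$ is the distance from $Z$ to the line $XY$. Let $\sigma$ be the supremum of $\varphi(X)/h$ over all scenes.

By $(*)$, $\sigma\le C/2$. Next take the reports of Lemma 4, with $Y=O$ and with $X$ the worse served of $P$ and $Q$. When $O$ is far enough away they form a scene of height at most 1. Letting $O$ tend to infinity gives $\sigma\ge1/2$.

Put $\varepsilon=1/(2K^2)$ and choose a scene with $\varphi(X)\ge(\sigma-\varepsilon)h$. For $2\le\tau\le2K$ let
$$X_\tau=Y+\tau(X-Y),$$
and let $\varphi_\tau$ belong to the reports $X_\tau,Y,Z$. Since $\|X_\tau-Y\|\ge\|Z-Y\|$, we have $\|Z-X_\tau\|\le2\|Y-X_\tau\|$. Thus $(Y,X_\tau,Z)$, with the first two parties listed in the opposite order, is again a scene of height $h$. Consequently
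$$\varphi_\tau(Y)\le\sigma h .$$
Lemma 3 and convexity now yield
$$(\sigma-\varepsilon)h\le\varphi(X)\le\varphi_\tau(X)\le\frac1\tau\varphi_\tau(X_\tau)+\Bigl(1-\frac1\tau\Bigr)\sigma h .$$
Therefore
$$\varphi_\tau(X_\tau)\ge(\sigma-\tau\varepsilon)h\ge\Bigl(\frac12-\frac1K\Bigr)h .$$
By Lemma 3, no other report of the first party gives $X_\tau$ a smaller expected distance. This is (4) with $e=(X-Y)/\|X-Y\|$ and $r=2\|X-Y\|$. q.e.d.

In the next two proofs we take the data of Lemma 5 and use $Y$ as the origin. Complete $e$ to a frame $e,t$, with $t$ on the same side of $L$ as $Z$. By Lemma 1,
$$Y=0,\qquad Z=\zeta e+ht,\qquad|\zeta|\le2r,\qquad h\le r.\tag{5}$$

**Theorem 4** *The ratio $C$ of the mechanism for $g$ is at least $2$.*

*Proof:* Put $X=Kre$, and let $N=Z/2$ be the midpoint of $Y$ and $Z$. Let the first party report
$$X'=N+K(X-N).$$
Below, $g$ refers to the points $X',Y,Z$.

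The line through $N$ and $X$ contains $X'$ and is equally far from $Y$ and $Z$. It contains the point $\mu\frac h2t$, where
$$0<\mu=\frac{Kr}{Kr-\zeta/2}\le\frac K{K-1}.$$
Hence
$$g^*\le\frac K{K-1}\cdot\frac h2.\tag{6}$$

Now let $l$ be any line, let $a=u-b$ be its function, and put $G=g(l)$. The point $X$ lies in the convex hull of the reports, so $|a(X)|\le G$. Together with $|a(Y)|\le G$ this gives $|u(e)|\le2G/(Kr)$. By (5) and Lemma 1,
$$|u(Z)|\ge h|u(t)|-2r|u(e)|\ge h-4r|u(e)|\ge h-\frac{8G}K .$$
Since $N$ is the midpoint of $Y$ and $Z$,
$$G\ge\max\{|a(Y)|,|a(Z)|\}=|a(N)|+\tfrac12|u(Z)| .$$
Also $X=(1-\frac1K)N+\frac1KX'$, so $|a(X)|\le|a(N)|+G/K$. Combining these three estimates gives
$$d(X,l)+\frac h2\le\Bigl(1+\frac5K\Bigr)g(l).$$
We take expectations and apply (4) and (6):
$$\Bigl(1-\frac1K\Bigr)h\le\Bigl(1+\frac5K\Bigr)\,C\,\frac K{K-1}\cdot\frac h2 .$$
Dividing by $h$ and letting $K\to\infty$ gives $C\ge2$. q.e.d.

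**Theorem 5** *The mechanism is not deterministic.*

*Proof:* Suppose that it is, and take $K=100C$. Let the first party report
$$X'=Kre-3Ch\,t,$$
a point on the side of $L$ opposite to $Z$. The line $l_0$ through $Y$ and $X'$ contains $\frac{\zeta}{Kr}X'$. Comparing $Z$ with this point gives
$$d(Z,l_0)\le\Bigl(1+\frac{6C}K\Bigr)h=1.06\,h.\tag{7}$$
By $(*)$, the reports $X',Y,Z$ have $g^*\le h$.

Let $l$ be the line returned for these reports, and choose the sign of its function $a=u-b$ so that $u(t)\ge0$. Both $|a(Y)|$ and $|a(X')|$ are at most $Ch$. Since
$$a(X')-a(Y)=Kr\,u(e)-3Ch\,u(t),$$
we obtain
$$|u(e)|\le\frac{5Ch}{Kr}=0.05\,\frac hr .$$
Lemma 1 and $h\le r$ give $u(t)\ge0.9$. Thus
$$a(Kre)=a(X')+3Ch\,u(t)>0 .$$

As the mechanism is deterministic, (4) says that $|a(se)|\ge0.49\,h$ throughout $[r,Kr]$. So $a$ cannot change sign on this segment, and $a(re)\ge0.49\,h$. Using (5),
$$\begin{aligned}
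d(Z,l)&\ge a(Z)=a(re)+(\zeta-r)u(e)+h\,u(t)\\
&\ge(0.49-0.15+0.9)\,h=1.24\,h .
\end{aligned}$$

Now let the third party report $Y$ in place of $Z$. The only reported points are then $Y$ and $X'$. Hence $g^*=0$, and the mechanism must return $l_0$. By (7) this line is closer to $Z$ than $l$ is, contrary to Lemma 3. q.e.d.

**Theorem 6** *The statements* Det, Med *and* Cen *hold for every norm and every $M\ge3$.*

*Proof:* A finite ratio for $f$ implies one for $g$, so the lower bounds apply to any strategyproof mechanism with a finite ratio for either objective. Det is then Theorem 5. Med follows from Theorems 1 and 3, and Cen follows from Theorems 1 and 4. q.e.d.

## 4 Algorithms and Conclusions

The strip mechanism needs one unweighted center line and one random bit. If distances to lines can be evaluated in constant time, it runs in $O(M\log M)$ time by the convex hull method of [Sch96]. The facet mechanism needs the convex hull and a linear program in three variables. Neither mechanism uses the weights. The proof of Theorem 1 also applies without change to hyperplanes in any finite-dimensional normed space.

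For equal weights, the median and the center problem thus have a common optimal mechanism, although their optimal lines can be quite different. In particular, a planner who wants the best strategyproof guarantee for the sum of distances can obtain it by solving the center problem.

We have not determined the best ratio for the weighted center objective, or for the median objective when only one facility has the smallest weight. It would also be interesting to find the best ratios for lines in three-dimensional space, where the distance to a line is no longer the absolute value of an affine function.

## References

[Bar26] Z. Barak. Facility location mechanism design: Breaking the deterministic barrier. arXiv:2605.24750, 2026.

[BT26] Z. Barak and I. Talgam-Cohen. Ex-ante versus ex-post: Egalitarian facility location mechanism design. arXiv:2608.14499, 2026.

[CPPS18] Y. Chen, C. Podimata, A.D. Procaccia, and N. Shah. Strategyproof linear regression in high dimensions. In *Proc. ACM Conference on Economics and Computation*, 2018. arXiv:1805.10693.

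[DFP10] O. Dekel, F. Fischer, and A.D. Procaccia. Incentive compatible regression learning. *Journal of Computer and System Sciences*, 76:759–777, 2010.

[FT14] D. Fotakis and C. Tzamos. On the power of deterministic mechanisms for facility location games. *ACM Transactions on Economics and Computation*, 2(4), 2014.

[FT16] D. Fotakis and C. Tzamos. Strategyproof facility location for concave cost functions. *Algorithmica*, 76:143–167, 2016.

[LSWZ10] P. Lu, X. Sun, Y. Wang, and Z.A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In *Proc. ACM Conference on Electronic Commerce*, pages 315–324, 2010.

[Mou80] H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 35:437–455, 1980.

[PP04] J. Perote and J. Perote-Peña. Strategy-proof estimators for simple regression. *Mathematical Social Sciences*, 47:153–176, 2004.

[PT13] A.D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 1(4), 2013.

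[Sch96] A. Schöbel. Locating least-distant lines in the plane. Preprint, Universität Kaiserslautern, 1996. Published in *European Journal of Operational Research*, 106:152–159, 1998.
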